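# Slow restarts of semismooth support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method of Ferris and Munson trains a two-norm support vector machine from any starting point, so it can be restarted from an old solution when data is added. This paper shows that a restart can be far slower than a start from the origin, even for a fixed number $f$ of features. For every $f\ge2$ and odd $n\ge3$, a problem with $m=n(f-1)+4$ observations is constructed on which a restart after one added observation needs more than $\frac12(n-1)^{f-1}$ iterations to reach a tolerance of $m^{-O(f)}$. From the origin, the same method reaches this tolerance in $O(\log(f\log m))$ iterations. The penalty parameter is one, and the data entries are badly scaled but have only $O(f\log m)$ bits. The result holds in exact arithmetic for Armijo linesearches, monotone or with a fixed memory, under mild bounds on two algorithm parameters. A second family has even $f$ and a large penalty parameter. For fixed $f$, it keeps the residual above $10^{-3}$ for $\Omega(m^{f/2-1})$ iterations, under every choice of steps in $[0,1]$ that keeps the residual within five times its initial value.

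## 1. Introduction

A support vector machine separates two sampled populations by a hyperplane found from a quadratic program. Often the number $m$ of observations is very large, the number $f$ of features is small, and the sample grows over time. Ferris and Munson [8] apply the damped Newton method of [5] to a Fischer-Burmeister reformulation of the two-norm model. They prove global convergence with a local Q-quadratic rate. In their tests, the iteration count did not grow with $m$, and restarting from an earlier solution halved it. They identify the ability to restart as an advantage over interior-point methods.

The aim of this paper is to determine whether that advantage can be guaranteed. One might hope that a restart is never much worse than a start from the origin, or at least that its cost is polynomial in the size of the data. Both statements are false, even when a single observation is added.

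Theorem 1 gives problems with $m=n(f-1)+4$ on which the restart needs more than $\frac12(n-1)^{f-1}$ iterations to reach a tolerance of $m^{-O(f)}$. This count is $\Omega(m^{f-1})$ for fixed $f$, and exponential in $m$ for $n=3$. On the same problems, the run from the origin takes only full steps and has residual at most $2^{1-2^{k-1}}$ after $k\ge2$ iterations. Both runs use only Newton directions. The theorem assumes a fixed linesearch memory, an Armijo constant of at most $4/9$, and a small constant in the descent test. For comparison, the $m$ margin constraints cut the space of classifiers into $O(m^{f+1})$ faces when $f$ is fixed. The exponent $f-1$ is therefore within two of the exponent for listing every possible set of support vectors.

Theorem 2 treats the fixed tolerance $10^{-3}$ and arbitrary steps in $[0,1]$ that keep the residual within five times its initial value. It needs a large penalty parameter, has exponent $f/2-1$, and makes no claim about the run from the origin.

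The closest earlier results known to me concern the minimum function in place of the Fischer-Burmeister function. The undamped Newton-min method can cycle on P-matrix problems [4], and its Harker-Pang globalization can need linearly many iterations [6]. Pivoting methods can take exponential time on positive definite problems [7]. The regularization path of a hinge-loss machine can pass through $2^f/4$ sets of support vectors when $m=2f+2$ [9]. These results do not bound the iterations of the method in [8], which may change many support vectors in one step. Global rates are known for regularized semismooth methods [2], which use different directions.

Several ideas are borrowed. Composing sawtooth functions to create many linear pieces comes from the study of neural networks [11, 12]. So does the observation that an energy with weak feedback imitates a layered computation [14]. The second construction resembles the deformed products of [3]. Confining an algorithm near a winding path is also the basis of lower bounds for interior-point methods [1].

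Section 2 recalls the model. Section 3 describes the algorithm and shows that it moves slowly through a certain kind of level set. Section 4 constructs the problems and proves the two theorems.

## 2. Support vector machines

Let the rows of $A\in\Re^{m\times f}$ be the observations $a_i^T$, let $D$ be the diagonal matrix of their labels $\pm1$, and let $e$ be a vector of ones. Norms are Euclidean, and $[t]_+=\max\{t,0\}$. For a penalty parameter $\nu>0$, the model is

$$\min_{w,\gamma}\ \tfrac12\|w\|^2+\tfrac\nu2\big\|[e-D(Aw-\gamma e)]_+\big\|^2 .$$

For $z=(x,\gamma)\in\Re^{m+1}$, put

$$w=A^TDx,\quad Q=\tfrac1\nu I+DAA^TD,\quad F(z)=Qx-\gamma De-e,\quad r(z)=e^TDx .$$

The optimality conditions are

$$0\le F(z)\perp x\ge0,\qquad r(z)=0. \tag{1}$$

They have a unique solution $z^*$ when both labels occur [8, Theorem 1]. If $\Delta$ denotes the change in a quantity between two points, then

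$$\Delta x^T\Delta F=\tfrac1\nu\|\Delta x\|^2+\|\Delta w\|^2-\Delta\gamma\,\Delta r. \tag{2}$$

One observation will carry the index "new". The *restart point* is the exact solution of (1) without that observation, extended by $x_{\rm new}=0$. This is the initialization used in [8, Section 4.2].

## 3. Algorithm

### 3.1. Damped Newton method

Let $\phi(a,b)=a+b-\sqrt{a^2+b^2}$. Let $\Phi(z)$ consist of the values $\phi(x_i,F_i(z))$ and $r(z)$, and let $\Psi=\frac12\|\Phi\|^2$. The *residual* is $\|\Phi\|$. The standard bound $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|$ from [13] gives

$$|\min\{a,b\}|\le2|\phi(a,b)|. \tag{3}$$

A Newton direction $d=(\Delta x,\Delta\gamma)$ solves

$$\alpha_i\Delta x_i+\beta_i\Delta F_i=-\phi(x_i,F_i)\quad(1\le i\le m),\qquad \Delta r=-r. \tag{4}$$

Here $(\alpha_i,\beta_i)=\nabla\phi(x_i,F_i)$ if $(x_i,F_i)\ne0$. Otherwise it may be any point within distance one of $(1,1)$. In both cases $\alpha_i,\beta_i\in[0,2]$ and $\alpha_i+\beta_i\ge\frac12$. The system has a unique solution [8, Theorem 6], and $\nabla\Psi^Td=-\|\Phi\|^2$.

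The method has parameters $\rho>0$ and $p>2$. It uses the Newton direction if

$$\rho\|d\|^p<\|\Phi\|^2, \tag{5}$$

and the direction $-\nabla\Psi$ otherwise. It then sets $z^{k+1}=z^k+t_kd^k$ with $0<t_k\le1$.

**Definition 1.** *A linesearch is admissible with memory $M\ge0$ if*

*a. it takes $t_k=1$ whenever $d^k$ is a Newton direction and $\|\Phi(z^k+d^k)\|\le\frac13\|\Phi(z^k)\|$;*

*b. it ensures $\|\Phi(z^{k+1})\|\le\max\{\|\Phi(z^i)\|:\max\{0,k-M\}\le i\le k\}$.*

The Armijo rule of [8, Algorithm 2], with constant $\sigma$, accepts the full Newton step when $\Psi(z+d)\le(1-2\sigma)\Psi(z)$. It is therefore admissible with $M=0$ if $\sigma\le4/9$. The nonmonotone rule of [10] is admissible under the same condition.

### 3.2. Fischer-Burmeister function

Call $\hat z=z+d$ the *Newton point*, and write $\hat F=F(\hat z)$. Since $\phi$ is positively homogeneous and $F$ is affine, (4) is equivalent to

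$$\alpha_i\hat x_i+\beta_i\hat F_i=0\quad(1\le i\le m),\qquad r(\hat z)=0. \tag{6}$$

For $\lambda\ge0$ and $s=\sqrt{1+\lambda^2}$, define $\bar g(\lambda)=(s+1)(s+\lambda)$ and $g(\lambda)=\lambda^2/\bar g(\lambda)$. Evaluating $\nabla\phi$ gives Table 1.

**Table 1.** Equations satisfied by the Newton point.

| $(x_i,F_i)$ is a positive multiple of | Equation |
|---|---|
| $(0,1)$ | $\hat x_i=0$ |
| $(0,-1)$ | $\hat F_i=-\frac12\hat x_i$ |
| $(1,-\lambda)$ | $\hat F_i=-g(\lambda)\hat x_i$ |
| $(-1,\lambda)$ | $\hat F_i=-\bar g(\lambda)\hat x_i$ |

Set $\lambda_1=\Lambda_1=\frac12$, $\lambda_{k+1}=g(\lambda_k)$ and $\Lambda_{k+1}=\bar g(\Lambda_k)$. The function $\bar g$ is increasing, with $\bar g(0)=2$, $\bar g(\frac12)<4$, $\bar g(\lambda)\ge\lambda^2$ and $\bar g(1/\lambda)=1/g(\lambda)$. Hence

$$\tfrac14\lambda_k^2\le\lambda_{k+1}\le\tfrac12\lambda_k^2,\qquad \lambda_k\le2^{1-2^k},\qquad \Lambda_{k+1}\ge\max\{1/\lambda_k,\ \Lambda_k^2\}. \tag{7}$$

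For $a\ge0$ we have $|\phi(a,-\lambda_ka)|=\psi_ka$, where $\psi_k=\lambda_k+\sqrt{1+\lambda_k^2}-1$. The values $\lambda_2<0.073$, $\psi_1>0.618$ and $\psi_2<0.076$, together with (7), give

$$\lambda_k\le\psi_k\le\tfrac54\lambda_k,\qquad \psi_{k+1}\le\tfrac18\psi_k. \tag{8}$$

For $a\le0\le b$ we have $|a|\le|\phi(a,b)|\le2|a|$.

The next result shows that a step between two points of small residual cannot carry a pair $(x_i,F_i)$ from far along one axis to far along the other.

**Proposition 1.** *Let $z'=z+td$, where $d$ is a Newton direction and $0\le t\le1$. Suppose both points have residual at most $\delta$, where $\delta>0$. Then there is no $i$ for which $x_i-F_i$ is at least $10\delta$ at one point and at most $-10\delta$ at the other.*

*Proof.* Suppose there is such an $i$, and let $y$ and $y'$ be the pairs $(x_i,F_i)$ at $z$ and $z'$. By (3), each pair has one component of absolute value at most $2\delta$ and one of value at least $8\delta$. The large components are in different positions, so the angle $\vartheta$ between the pairs has $\cos\vartheta\le\frac14+\frac14$. By (6) and homogeneity,

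$$(1-t)\phi(y)=\nabla\phi(y)^Ty'=\phi(y')+\|y'\|(1-\cos\vartheta).$$

The left side is at most $\delta$ and the right side is at least $3\delta$, a contradiction. □

### 3.3. Counting steps

Fix $L\ge1$, an odd $n\ge3$, and $0<\eta<\frac12$. The index $l$ ranges over $1,\dots,n$.

**Definition 2.** *A vector $u\in\Re^L$ is folded if, whenever $j<L$ and $|u_j-l|\le\eta$, we have $u_{j+1}\le1$ for odd $l$ and $u_{j+1}\ge n$ for even $l$. Vectors $u$ and $u'$ are neighbors if there are no $j,l$ such that one of $u_j,u_j'$ exceeds $l+\eta$ and the other is less than $l-\eta$.*

**Proposition 2.** *Let $u^0,u^1,\dots$ be folded vectors such that consecutive ones are neighbors. If $u^0_1\le1$, then $u^k_1<n$ for all $k\le\frac12(n-1)^L$.*

*Proof.* A folded vector is read as a reflected Gray code. Put $N_j=(n-1)^{L-j+1}$ and $\kappa_L(u)=\min\{[u_L-1]_+,\,n-1\}$. For $j<L$, put

$$\kappa_j(u)=\begin{cases}0&u_j\le1,\\ (l-1)N_{j+1}+\kappa_{j+1}(u)&u_j\in[l,l+1],\ l<n\text{ odd},\\ lN_{j+1}-\kappa_{j+1}(u)&u_j\in[l,l+1],\ l<n\text{ even},\\ N_j&u_j\ge n.\end{cases}$$

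If $u$ is folded and $|u_j-l|\le\eta$, the formulas on both sides of $l$ give $(l-1)N_{j+1}$. Thus $\kappa_j$ is well defined, and each formula remains valid within distance $\eta$ of its interval.

If $u$ and $u'$ are neighbors, then $u_j$ and $u_j'$ lie within $\eta$ of a common interval. For folded neighbors this gives

$$|\kappa_1(u)-\kappa_1(u')|\le\dots\le|\kappa_L(u)-\kappa_L(u')|\le1+2\eta<2 .$$

Since $\kappa_1(u^0)=0$, and $\kappa_1(u)=(n-1)^L$ when $u_1\ge n$, the result follows. □

Folded vectors will be produced by the sawtooth

$$Z(t)=\sum_ls_l[t-l]_+,\qquad s_1=n^2,\quad s_l=2(-1)^{l-1}n^2\quad(l\ge2). \tag{9}$$

This function has Lipschitz constant $n^2$. It vanishes for $t\le1$ and at odd $l$, equals $n^2$ at even $l$, and equals $n^2(t-n)$ for $t\ge n$.

## 4. Restarts

The first problem consists of two anchors, $f-1$ layers of observations, an outlier, and the new observation. Each layer drives the next through the sawtooth. After the restart, the outlier holds the first layer back until the residual is very small. The linesearch then forces the iterates through every fold. From the origin, the error in the anchors gives every multiplier the right sign from the first iteration on.

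### 4.1. Problem data

Let $\nu=1$, $f\ge2$ and $L=f-1$, and let $n\ge3$ be odd. Put $m=nL+4$ and

$$\theta=m^{-c_1},\qquad K=\theta^{-6f2^M},\qquad \tau=K^{-c_2}.$$

Here $c_1$ is a sufficiently large absolute integer, and $c_2$ is a sufficiently large integer depending only on $p$. The symbols $O_m(t)$ and $O_K(t)$ denote quantities of norm at most $m^ct$ and $K^ct$. The letter $c$ stands for absolute constants that do not depend on $c_1$, $c_2$ or the iteration. In particular, terms $O_m(\theta)$ and $O_K(\tau^{1/4})$ can be made smaller than any fixed power of $1/m$ and $1/K$, respectively.

Let $e_0,\dots,e_L$ be the unit vectors of $\Re^f$. The *anchors* are $a_\pm=\pm e/(f-1)$, with labels $\pm1$. Define

$$P=\|a_+\|^2\le2,\qquad \mu=1+\frac1{2P},\qquad h=\frac{(f+1)^2}4,$$

so that $h/f=(\mu+1)/2$. The remaining observations form a set $\mathcal I$. They have label $+1$ and

$$a_i=\tfrac{f+1}2\,(b_i-e/f)+(1+\tau q_i)\mu a_+ ,$$

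with $b_i$ and $q_i$ given in Table 2. In every case $e^Tb_i=1$.

**Table 2.** The observations in $\mathcal I$.

| $i$ | $b_i$ | $q_i$ |
|---|---|---|
| $(j,l)$, $1\le j<L$ | $e_j+\theta s_l(e_j-e_{j+1})$ | $\theta^{j-1}l$ |
| $(L,l)$ | $e_L$ | $\theta^{L-1}l$ |
| out | $e_1+K(e_0-e_1)$ | $-1$ |
| new | $e_1+(n+1)(e_0-e_1)$ | $-10hn^3$ |

Let $B$ have rows $b_i^T$, and let $G=I+hBB^T$. Define $\bar z$ by $\bar x_\pm=1/(1+2P)$, $\bar x_{\mathcal I}=0$ and $\bar\gamma=0$. Then $F_\pm(\bar z)=0$, $F_{\mathcal I}(\bar z)=\tau q$ and $r(\bar z)=0$. Write $\chi=\|\bar x\|$, so that $\sqrt2/5\le\chi\le\sqrt2$.

**Proposition 3.** *The following hold.*

*a. At every point,*
$$F_{\mathcal I}=Gx_{\mathcal I}+\tau q+(F_+-\tfrac r2)e+\tfrac\tau2(F_++F_-)q+\tfrac{\tau\mu}2(qe^T+eq^T+\tau qq^T)x_{\mathcal I}. \tag{10}$$

*b. If $r=0$, $x_iF_i\le0$ on $\mathcal I$, and $F_\pm=-\lambda x_\pm$ with $\lambda\ge0$, then $\|x-\bar x\|\le\lambda\chi+\tau\|q\|$. Moreover, $\|x^*-\bar x\|\le\tau\|q\|$.*

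*c. At every point, $z-z^*=O_K(\|\Phi(z)\|)$.*

*d. If $\rho\le1$ and $0<\|\Phi(z)\|\le\tau^{1/4}$, every Newton direction satisfies (5).*

*Proof.* (a) Put $X=e^Tx_{\mathcal I}$, $X'=(e+\tau q)^Tx_{\mathcal I}$ and $\omega=a_+^Tw$. Then

$$\omega=P(x_++x_-+\mu X'),\qquad F_\pm=x_\pm+\omega\mp\gamma-1,\qquad r=x_+-x_-+X.$$

Solving gives $\mu\omega=1+\frac12(F_++F_-+\mu X')$ and $-\gamma=\frac12(F_+-F_--r+X)$. Substitution into

$$F_i=(Gx_{\mathcal I})_i-\tfrac hfX+(1+\tau q_i)\mu\omega-\gamma-1$$

yields (10).

(b) Let $\Delta x=x-\bar x$. When $r=0$, (2) gives $\|\Delta x\|^2\le\Delta x^TF+\tau\|q\|\|\Delta x\|$. The hypotheses imply $\Delta x^TF\le\lambda\chi\|\Delta x\|$. At $z^*$ we have $\Delta x^TF=-\bar x^TF\le0$.

(c) Write $\epsilon=\|\Phi(z)\|$. Suppose a displacement and a vector $y$ satisfy

$$(\Delta x+y)^T(\Delta F+y)\le0,\quad \|y\|\le2\epsilon,\quad |\Delta r|\le\epsilon,\quad \Delta\gamma=O_K(\|\Delta x\|+\epsilon). \tag{11}$$

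Then (2) gives $\|\Delta x\|^2\le K^c\epsilon(\|\Delta x\|+\epsilon)$, so the displacement is $O_K(\epsilon)$.

Apply this to $z-z^*$ with $y_i=-\min\{x_i,F_i\}$. The first condition holds because $x+y$ and $F+y$ are nonnegative and complementary. By (b), $x_\pm^*>0$, so $F_\pm(z^*)=0$. Hence $(Q\Delta x)_\pm\mp\Delta\gamma=F_\pm(z)\ge-2\epsilon$, which gives the last condition.

(d) By (b) and (c), $x_+\ge\frac16$ and $F_+=O_K(\tau^{1/4})$, so $\beta_+\ge\frac12$. Row $+$ of (4) then gives the last condition in (11) for $d$. The other conditions hold with $y_i=\phi(x_i,F_i)/(\alpha_i+\beta_i)$. Thus $\rho\|d\|^p\le K^{cp}\tau^{(p-2)/4}\epsilon^2<\epsilon^2$. □

### 4.2. Points with small residual

Associate with $z$ the vectors $v=(v_0,\dots,v_L)$ and $u=(u_1,\dots,u_L)$ given by

$$v=-\frac h\tau B^Tx_{\mathcal I},\qquad u_j=v_j/\theta^{j-1}.$$

Put $\delta=\tau\theta^L$, $\eta=1/(4hn^2)$ and $W(t)=t+h\sum_l[t-l]_+$. The function $W$ is strictly increasing, $|W(t)|\ge|t|$, and $W(t)=t$ for $t\le1$. Since $h\ge\frac94$ and $n\ge3$,

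$$W(n+1)=n+1+\tfrac12hn(n+1)\le hn^2-1. \tag{12}$$

**Proposition 4.** *If $\|\Phi(z)\|\le\delta$, then*

$$x_i-F_i=\tau(b_i^Tv-q_i)+O_m(\delta)\qquad(i\in\mathcal I), \tag{13}$$

$$\frac{x_{jl}-F_{jl}}{\tau\theta^{j-1}}=u_j-l+O_m(\theta)(1+|u_j|), \tag{14}$$

$$W(u_{j+1})=hZ(u_j)+O_m(\theta)(1+|u_j|)\qquad(j<L), \tag{15}$$

*and $u$ is folded. If two such points are joined by a Newton step with $t\in[0,1]$, their vectors $u$ are neighbors.*

*Proof.* Proposition 3 gives $x_{\mathcal I}=O_K(\tau)$ and $x_\pm\ge\frac16$, so $|F_\pm|\le2\delta$ by (3). The last term of (10) is $O_K(\tau^2)$, which is smaller than $\delta$. This proves (13).

Put $\xi_{jl}=x_{jl}/(\tau\theta^{j-1})$ and $u_{L+1}=0$. By (13), the left side of (14) is

$$u_j-l+O_m(\theta)(1+|u_j|+|u_{j+1}|).$$

Since $x_i=[x_i-F_i]_++\min\{x_i,F_i\}$, the value $\xi_{jl}$ equals $[u_j-l]_+$ up to an error of the same form. The definition of $v$ gives

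$$u_{j+1}+h\sum_l(1+\theta s_l)\xi_{j+1,l}=h\sum_ls_l\xi_{jl},$$

where $\theta s_l$ is omitted if $j+1=L$. Therefore

$$W(u_{j+1})=hZ(u_j)+O_m(\theta)(1+|u_j|+|u_{j+1}|+|u_{j+2}|).$$

Using $|W(t)|\ge|t|$ and $|Z(t)|\le n^2|t|$, downward induction on $j$ gives $|u_{j+1}|\le4hn^2(1+|u_j|)$. Indeed, the bound for $u_{j+2}$ allows the last two error terms to be absorbed in $\frac12(1+|u_{j+1}|)$. This proves (14) and (15).

Suppose $j<L$ and $|u_j-l|\le\eta$. By (15), $W(u_{j+1})\le\frac12$ for odd $l$, and $W(u_{j+1})\ge hn^2-\frac12$ for even $l$. With (12), this shows that $u$ is folded.

If $|u_j-l|>\eta$, then (14) shows that $x_{jl}-F_{jl}$ has the sign of $u_j-l$ and absolute value at least $\frac12\eta\tau\theta^{j-1}\ge10\delta$. The last claim now follows from Proposition 1. □

**Proposition 5.** *The solution satisfies $x^*_{\rm out}=0$, $F_{\rm out}(z^*)\ge\tau$, $x^*_{\rm new}\ge\tau$, and $x^*_{jl}\ge\frac34\tau\theta^{j-1}$ for all $j,l$.*

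*Proof.* All quantities are evaluated at $z^*$. By definition,

$$-v_0=\frac h\tau\big((n+1)x_{\rm new}+Kx_{\rm out}\big),\qquad v_1=\frac h\tau\Big(nx_{\rm new}+(K-1)x_{\rm out}-\sum_l(1+\theta s_l)x_{1l}\Big),$$

with $\theta s_l$ omitted if $L=1$. Thus $v_0\le0$ and $v_1\le|v_0|$. Also $v_1\ge0$, since otherwise (14) would force every $x_{1l}$ to vanish, and the formula would give $v_1\ge0$.

By (13),

$$|v_0|\ge x_{\rm new}/\tau\ge10hn^3-1-(2n+1)|v_0|,$$

so $|v_0|\ge3hn^2$. For the outlier, (13) now gives $x_{\rm out}-F_{\rm out}\le\tau(Kv_0+2)\le-\tau$. Hence $x_{\rm out}=0$, $F_{\rm out}\ge\tau$, and $x_{\rm new}=\tau|v_0|/(h(n+1))\ge\tau$.

The formula for $v_1$ becomes

$$W(u_1)+O_m(\theta)(1+u_1)=\tfrac n{n+1}|v_0|\ge2hn^2,$$

so $u_1\ge n+1$ by (12). If $j<L$ and $u_j\ge n+1$, then (15) gives $W(u_{j+1})\ge(hn^2-\frac12)(u_j-n)$, so $u_{j+1}\ge n+1$. The bound on $x_{jl}$ follows from (14). □

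### 4.3. The restarted run

**Proposition 6.** *Let $\rho\le1$, and let the linesearch be admissible with memory $M$. From the restart point, the method uses only Newton directions, and $\|\Phi(z^k)\|>\tau^2$ for all $k\le\frac12(n-1)^L$.*

*Proof.* *The restart point.* Let $z^0$ solve $F_\pm=F_{\rm out}=r=0$, with all other multipliers zero. Proposition 3b gives $x^0_\pm>0$. By (10), $x^0_{\rm out}$ is positive and $O_m(\tau/K^2)$, and $F_i=\tau q_i+O_m(\tau/K)$ for the other $i\in\mathcal I$. Thus every $F_{jl}$ is positive and $F_{\rm new}$ is negative. It follows that $z^0$ is the restart point.

Its residual is $2\tau|q_{\rm new}|+O_m(\tau/K)$. No later residual is larger, so (5) always holds by Proposition 3d.

*The initial full steps.* Let $J>M$ be the least index with $\lambda_{J-M}\le\theta^f$. By (7), $\lambda_J\ge(\theta^{2f}/16)^{2^M}\ge K^{-1/2}$. For $1\le k\le J$, define $z^k$ by

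$$F_\pm=r=0,\qquad x_{jl}=0,\qquad F_{\rm new}=-\lambda_kx_{\rm new},\qquad F_{\rm out}=-\Lambda_k'x_{\rm out},$$

where $\Lambda'_1=0$ and $\Lambda'_k=1/\lambda_{k-1}\le K$ for $k\ge2$. We show that these points are the iterates.

Equation (10) gives two linear equations for $(x_{\rm new},Kx_{\rm out})$. After the outlier equation is divided by $K$, they read

$$\left(\begin{bmatrix}1+\lambda_k+\frac h2\big((2n+1)^2+1\big)&h(2n+1)\\ h(2n+1)&2h\end{bmatrix}+O_m(1/K)\right)\begin{bmatrix}x_{\rm new}\\ Kx_{\rm out}\end{bmatrix}=\begin{bmatrix}\tau|q_{\rm new}|\\ \tau/K\end{bmatrix}.$$

Hence

$$x_{\rm new}=\frac{\tau|q_{\rm new}|}{1+\lambda_k+h/2}+O_m(\tau/K),\qquad Kx_{\rm out}=-(n+\tfrac12)x_{\rm new}+O_m(\tau/K). \tag{16}$$

In particular, $x_{\rm new}\ge\tau$ and $x_{\rm out}<0$. Also $v_1=-hx_{\rm new}/(2\tau)+O_m(1/K)<0$, and $v_j=0$ for $j\ge2$. By (10), $F_{jl}\ge\tau\theta^{j-1}l+O_m(\tau^2)>0$, and Proposition 3b gives $x_\pm>0$. Table 1 now shows that $z^{k+1}$ is the Newton point of $z^k$ for $0\le k<J$.

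For $1\le k\le J$, the residual is $\psi_kx^k_{\rm new}+O_m(\tau/K)$. The second term is negligible relative to the first, because $\psi_k\ge K^{-1/2}$. By (8) and (16), each of the first $J$ steps reduces the residual by a factor of more than three. These steps are therefore accepted.

*The remaining steps.* For $J-M\le k\le J$, the residual is $O_m(\tau\theta^f)$, and so at most $\delta$. By admissibility it stays at most $\delta$ from then on. Since $u_1(z^J)<0$, Propositions 2 and 4 give $u_1(z^k)<n$ for $J\le k\le J+\frac12(n-1)^L$.

For these $k$, (3) and (14) give $x^k_{1n}\le\tau/4$. The same bound holds for $k<J$, where $x^k_{1n}=0$. Proposition 5 then gives $\|z^k-z^*\|\ge\tau/2$, and Proposition 3c gives $\|\Phi(z^k)\|\ge\tau K^{-c}>\tau^2$. □

### 4.4. The run from the origin

The first step is to determine how the multipliers respond to an error in the anchors.

**Proposition 7.** *Let $T$ be diagonal, with entry $\Lambda\ge\frac12$ for the outlier and a common entry $\lambda\in[0,\frac12]$ on the rest of $\mathcal I$. Then $y=(G+T)^{-1}e$ satisfies*

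$$y_i\ge m^{-c}\quad(i\ne{\rm out}),\qquad y_{\rm out}=O_m(1/K),\qquad -\Lambda y_{\rm out}\ge K^{-c}.$$

*Proof.* Put $\zeta=e-hB^Ty$. Since $e^Tb_i=1$, we have $(1+T_{ii})y_i=b_i^T\zeta$. Define

$$h'=\frac h{1+\lambda},\qquad \hat b=\frac{b_{\rm out}}K,\qquad S=I+h'\sum_{i\ne{\rm out}}b_ib_i^T.$$

Then $\big(S+\frac{hK^2}{1+\Lambda}\hat b\hat b^T\big)\zeta=e$. By the Sherman-Morrison formula, $\zeta$ is a convex combination of

$$\zeta^0=S^{-1}e\qquad\text{and}\qquad\zeta^1=\zeta^0-\frac{\hat b^T\zeta^0}{\hat b^TS^{-1}\hat b}\,S^{-1}\hat b,$$

and

$$y_{\rm out}=\frac{K\,\hat b^T\zeta^0}{1+\Lambda+hK^2\,\hat b^TS^{-1}\hat b}.$$

Since $I\preceq S\preceq m^cI$, it suffices to bound $-\hat b^T\zeta^0$, $b_i^T\zeta^0$ and $b_i^T\zeta^1$, for $i\ne{\rm out}$, from below by $m^{-c}$. Replacing $\theta$ and $1/K$ by zero changes these numbers by $O_m(\theta)$, so we make that replacement.

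Now $\hat b=e_0-e_1$, and $S$ is diagonal apart from a block $S_0$ in coordinates $0$ and $1$. For $j\ge2$ we have $\zeta^0_j=\zeta^1_j=1/(1+nh')$. Inverting the block gives, for every real $t$,

$$(e_1+t\hat b)^T\zeta^0=\frac{1+h'(n+1)(2n+1-t)}{\det S_0},\qquad (e_1+t\hat b)^T\zeta^1=\frac2{2+(n+1)h'}.$$

The first layer corresponds to $t=0$ and the new observation to $t=n+1$. The number $\hat b^T\zeta^0$ is the slope of the first expression. All the required bounds follow. □

**Proposition 8.** *Let $\rho\le\frac12 3^{-p}$, and let the linesearch be admissible. From $z^0=0$, the method takes only full Newton steps, and $\|\Phi(z^{k+1})\|\le\lambda_k$ for all $k\ge1$.*

*Proof.* For $k\ge1$, define $z^k$ by

$$r=0,\qquad F_{\rm out}=-\Lambda_kx_{\rm out},\qquad F_i=-\lambda_kx_i\quad(i\ne{\rm out}).$$

By Table 1, $z^1$ is the Newton point of the origin. Proposition 3b gives

$$\|x^k-\bar x\|\le\lambda_k\chi+O_m(\tau). \tag{17}$$

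In particular, $\frac1{20}\le x^k_\pm\le3$.

*Signs.* Let $T$ and $y$ be as in Proposition 7, with weights $\lambda_k$ and $\Lambda_k$. Put $E_k=\lambda_k+\tau$. Subtracting (10) at $z^*$ from (10) at $z^k$, and using Proposition 5, gives

$$(G+T)(x^k_{\mathcal I}-x^*_{\mathcal I})=\lambda_kx^k_+e-F_{\rm out}(z^*)e_{\rm out}+O_m(\tau E_k).$$

Here $F_{\rm out}(z^*)=O_K(\tau)$. Since $G+T\succeq I+T\succeq I$, (7) gives

$$\|(G+T)^{-1}e_{\rm out}\|^2\le(1+\Lambda_k)^{-1}\le2\lambda_k^{1/2}.$$

Moreover, $\tau\lambda_k^{1/4}\le\tau^{1/4}E_k$. It follows that

$$x^k_{\mathcal I}=x^*_{\mathcal I}+\lambda_kx^k_+y+O_K(\tau^{1/4}E_k).$$

Substitution into (10) then gives

$$F_{\rm out}(z^k)=F_{\rm out}(z^*)-\lambda_kx^k_+\Lambda_ky_{\rm out}+O_K(\tau^{1/4}E_k).$$

By Propositions 5 and 7, the leading terms for $F_{\rm out}$, and for $x_i$ with $i\ne{\rm out}$, are at least $K^{-c}E_k$. They dominate the errors. Hence $x^k_i>0$ for $i\ne{\rm out}$, and

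$$K^{-c}E_k\le F_{\rm out}(z^k)\le K^cE_k,\qquad x^k_{\rm out}=O_m(E_k/K). \tag{18}$$

Thus $x^k_{\rm out}<0$, and Table 1 shows that $z^{k+1}$ is the Newton point of $z^k$.

*Acceptance.* By (8), (17) and (18), $\|\Phi(z^1)\|\le\frac32$. Since $\|\Phi(0)\|=2\sqrt m\ge2\sqrt7$, the first step reduces the residual by a factor of more than three.

Let $k\ge1$. The anchor components and (17) give

$$\|\Phi(z^k)\|\ge0.49\,\psi_k\chi. \tag{19}$$

The components of $\Phi(z^{k+1})$ other than the outlier have norm at most $1.08\,\psi_{k+1}\chi$. By (8), this is at most $0.28\|\Phi(z^k)\|$ and at most $\lambda_k/4$. The outlier component is at most $2|x^{k+1}_{\rm out}|$ in absolute value, and there are two cases.

If $\lambda_k\ge\sqrt\tau$, then (18) gives $x^{k+1}_{\rm out}=O_m(\lambda_k/K)$.

If $\lambda_k<\sqrt\tau$, then (7) and (18) give

$$\frac{|x^{k+1}_{\rm out}|}{|x^k_{\rm out}|}\le K^c\frac{\Lambda_k}{\Lambda_{k+1}}=O_K(\tau^{1/4}),\qquad |x^{k+1}_{\rm out}|\le\lambda_kF_{\rm out}(z^{k+1})=O_K(\sqrt\tau\,\lambda_k).$$

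In both cases, $\|\Phi(z^{k+1})\|\le\min\{\frac13\|\Phi(z^k)\|,\lambda_k\}$.

*Descent test.* If $\lambda_k<\sqrt\tau$, the residual at $z^k$ is $O_K(\sqrt\tau)$, and Proposition 3d applies. For the other iterations, the anchor equations give $\gamma^k=\frac12(1+\lambda_k)(x^k_+-x^k_-)$ for every $k\ge1$. With (17), this yields $\|z^k-\bar z\|\le\frac32\lambda_k\chi+O_m(\tau)$. Hence $\|d^0\|\le3$, and $\|d^k\|\le\frac74\lambda_k\chi$ when $k\ge1$ and $\lambda_k\ge\sqrt\tau$. By (19) and the value of $\|\Phi(0)\|$, all these directions satisfy $\|d^k\|\le\min\{3,\,4\|\Phi(z^k)\|\}$. Therefore

$$\rho\|d^k\|^p\le16\rho\,3^{p-2}\|\Phi(z^k)\|^2<\|\Phi(z^k)\|^2 .$$

The points $z^k$ are thus the iterates of the method. □

**Theorem 1.** *Fix $M\ge0$, $p>2$ and $0<\rho\le\frac12 3^{-p}$. For every $f\ge2$ and odd $n\ge3$, there are a problem with $\nu=1$, $f$ features and $m=n(f-1)+4$ observations, and a tolerance $\varepsilon>0$, with the following properties. The data entries and $\varepsilon$ are rational numbers with $O(f\log m)$ bits. For every admissible linesearch with memory $M$:*

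*a. Restarted from the exact solution for the first $m-1$ observations, the method needs more than $\frac12(n-1)^{f-1}$ iterations to reach $\|\Phi\|\le\varepsilon$.*

*b. Started from the origin, it satisfies $\|\Phi(z^k)\|\le2^{1-2^{k-1}}$ for all $k\ge2$. It therefore reaches $\|\Phi\|\le\varepsilon$ within $\log_2(f\log m)+O(1)$ iterations.*

*Both runs use only Newton directions. The implied constants depend only on $M$ and $p$.*

*Proof.* Use the data of Section 4.1, with the new observation listed last, and take $\varepsilon=\tau^2$. The bit lengths follow from the definitions of $\theta$, $K$ and $\tau$. The remaining claims follow from Propositions 6 and 8 and (7). □

### 4.5. A fixed tolerance

The slow phase in Theorem 1 occurs at a very small residual. With a large $\nu$, a slow phase can begin at the restart point and at a residual of constant size. The price is two features per layer.

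**Theorem 2.** *Let $L\ge1$, let $n\ge3$ be odd, and put $f=2L+2$ and $m=nL+3$. There is a problem with $f$ features and $m$ observations, whose entries and penalty parameter are rational with $O(f^2\log m)$ bits, and whose restart point $z^0$ has residual $1/50$, with the following property. Let $z^{k+1}=z^k+t_kd^k$, where $t_k\in[0,1]$ and $d^k$ is a Newton direction or $-\nabla\Psi(z^k)$. If all residuals are at most $1/10$, then*

$$\|\Phi(z^k)\|>10^{-3}\qquad\text{for all }k\le\tfrac12(n-1)^{f/2-1}.$$

*Proof.* *The data.* In this proof, let $\theta=m^{-c_3f}$ for a large absolute integer $c_3$, and let $\nu=\theta^{-10f}$ and $\eta=1/(4n^2)$. The observations are $a_i=\tilde a_i/\sqrt\nu$. With $\xi=x/\nu$ and $\omega=w/\sqrt\nu$,

$$\omega=\sum_iD_{ii}\xi_i\tilde a_i,\qquad F_i=\xi_i+D_{ii}(\tilde a_i^T\omega-\gamma)-1 .$$

Split (9) as $Z=Z^+-Z^-$, where $Z^+$ collects the odd indices and $Z^-$ the even ones. Define the affine functions

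$$Z_l(t)=\sum_{i\le l,\ i\equiv l\ ({\rm mod}\ 2)}|s_i|(t-i).$$

Below, the sign $\pm$ is $+$ for odd $l$ and $-$ for even $l$. With sums over indices of the parity of $l$,

$$Z^\pm(t)-Z_l(t)=\sum_{i\le l}|s_i|[i-t]_++\sum_{i>l}|s_i|[t-i]_+. \tag{20}$$

Thus $Z^\pm$ is the maximum of zero and the functions $Z_l$ of its parity.

Name the coordinates of $\omega$ as $\omega_0$, $\omega_1$ and $\omega_j^\pm$ for $1\le j\le L$. Put

$$V_j^\pm=\theta^{-j}\omega_j^\pm,\qquad u_1=1000\,n\,\omega_1/\omega_0,\qquad u_{j+1}=(V_j^+-V_j^-)/\omega_0 .$$

The anchors are $\tilde a_\pm=\pm e_0$, with labels $\pm1$. All other labels are $+1$. The new observation is $\tilde a_{\rm new}=\alpha e_0+e_1$ with $\alpha=297/200$. The layer observations are defined by the linear forms

$$\tilde a_{jl}^T\omega=\theta^{-1}\big(V_j^\pm-\omega_0Z_l(u_j)\big).$$

All these vectors have norm $O_m(\theta^{-L-1})$. The restart point has $\xi_\pm=\frac13$, all other multipliers zero, and $\gamma=0$. Indeed, there $\omega=\frac23e_0$, $F_\pm=0$ and $F_{jl}>0$. Also $F_{\rm new}=-1/100$, so the residual is $1/50$.

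*The level set.* Let $\|\Phi(z)\|\le1/10$, and put $y_i=\min\{x_i,F_i\}$, so that $\|y\|\le\frac15$. Complementarity gives

$$(\xi-y/\nu-\xi^0)^T\big(F-y-[F(z^0)]_+\big)\le0 .$$

Let $R=\|(\xi-\xi^0,\ \omega-\frac23e_0)\|$. By (2), $R^2\le0.21R+O_m(\theta)(1+R+|\gamma|)$. The bounds $F_\pm\ge-\frac15$ give $|\gamma|\le\sqrt2R+\frac15$. Consequently

$$R\le\tfrac14,\qquad |\gamma|\le1,\qquad \tfrac13\le\omega_0\le1,\qquad \xi_\pm\ge\tfrac1{12}.$$

In particular, $|F_{jl}-\tilde a_{jl}^T\omega|\le3$.

Put $\pi_{jl}=\theta^{-2j-1}\xi_{jl}$ and $Y=\max|\pi_{jl}|$. The formula for $\omega$ gives

$$V_j^\pm=\sum_l\pi_{jl}+O_m(\theta^2Y), \tag{21}$$

where $l$ runs over the corresponding parity. By the size of $\nu$, every $\pi_{jl}\ge-\theta$. Furthermore, $\pi_{jl}\ge\theta$ implies $x_{jl}\ge2$, and hence $|F_{jl}|\le\frac15$.

The inequalities $F_{jl}\ge-\frac15$ and (21) bound $V_j^\pm$ from below by $\omega_0Z^\pm(u_j)$, up to an error $O_m(\theta+\theta^2Y)$. For the reverse bound, either all terms of the sum in (21) are less than $\theta$, or one of the corresponding $F_{jl}$ is at most $\frac15$. In both cases,

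$$V_j^\pm=\omega_0Z^\pm(u_j)+O_m(\theta+\theta^2Y). \tag{22}$$

Starting from $u_1=O_m(1)$, induction on $j$ in (21) and (22) gives $Y\le m^{cf}(1+\theta^2Y)$, and the same bound for each $|u_j|$. For large $c_3$, both $Y$ and $|u_j|$ are therefore at most $1/\theta$. The errors in (21) and (22) are then $O_m(\theta)$. Thus $u_{j+1}=Z(u_j)+O_m(\theta)$, and $u$ is folded.

*Consecutive iterates.* Suppose $u_j>l+\eta$ at one point of the level set and $u_j<l-\eta$ at another. At the first point, (21) and (22) supply an index $l'$ of the parity of $l$ with $\pi_{jl'}\ge\theta$. There $x_{jl'}-F_{jl'}\ge1$ and $Z^\pm(u_j)-Z_{l'}(u_j)=O_m(\theta)$, so (20) forces $l'\ge l$.

At the second point, (20) gives $Z^\pm(u_j)-Z_{l'}(u_j)\ge\frac14$. Hence $F_{jl'}\ge2$, $x_{jl'}\le\frac15$, and $x_{jl'}-F_{jl'}\le-1$. By Proposition 1 with $\delta=1/10$, no Newton step joins the two points in either order.

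The entries of $Q$ are at most one in absolute value, so a gradient step changes $x$ by $O_m(1)$. It changes $\omega$ by $O_m(\theta^{9f})$, and each $u_j$ by less than $\eta$. Consecutive iterates therefore have neighboring vectors $u$. Since $u_1(z^0)=0$, Proposition 2 gives $u_1(z^k)<n$, and so $\omega_1<10^{-3}$, for $k\le\frac12(n-1)^L$.

*The residual.* The layers contribute $O_m(\theta)$ to $\omega_0$, $\omega_1$ and $e^TD\xi$. Eliminating $\xi_\pm$, $\xi_{\rm new}$, $\omega_0$ and $\gamma$ gives

$$F_{\rm new}=-\tfrac1{100}+\big(\tfrac52+\tfrac{\alpha^2}3\big)\omega_1+\big(\tfrac\alpha3+\tfrac12\big)F_++\big(\tfrac\alpha3-\tfrac12\big)F_-+O_m(\theta).$$

If the residual were at most $10^{-3}$, then (3) would give $|F_\pm|\le0.002$ and $F_{\rm new}\ge-0.002$. With $\omega_1<10^{-3}$, however, the last equation gives $F_{\rm new}\le-0.004+O_m(\theta)$. This contradiction completes the proof. □

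## 5. Conclusions

The convergence theorem of [8] cannot be strengthened to a polynomial iteration bound for restarts, or to a guarantee that a restart is competitive with a start from the origin. Under the assumptions of Theorem 1, one added observation can cost $\Omega(m^{f-1})$ iterations for fixed $f$. On the same problem, the residual from the origin obeys a doubly exponential bound that is independent of $m$ and $f$. Theorem 2 shows that, for a large penalty parameter, even the best choice of steps in $[0,1]$ does not help if the residual must stay within five times its initial value.

Both families are badly scaled, and the analysis is in exact arithmetic. The results therefore do not conflict with the experiments in [8]. No matching upper bound on the iteration count is proved here. It also remains open whether the separation in Theorem 1 can occur at a fixed tolerance.
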